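\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\Iin}{\I_{\mathrm{in}}}
\newcommand{\Iout}{\I_{\mathrm{out}}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\alg}{\mathsf{Alg}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\probe}{\mathsf{Probe}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\title{A Short Proof for Submodular Stochastic Probing with Prices}
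\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chugg and Maehara showed that contention resolution schemes give a bi-criteria approximation to submodular \emph{Stochastic Probing with Prices} in adversarial order. We give a short proof with the same constants. It rests on one elementary fact: the value of a non-negative submodular function, monotone or not, splits into non-negative shares that can only shrink as the set grows. Consequently the rounding needs no pruning and no simulated probes, and its analysis ignores the arrival order. The fractional solution is given by a formula, and stochastic gradient ascent finds an almost equally good one in polynomial time. Our inner scheme is online. The original statement also permits an offline inner scheme, and we show by an example that this case is false in general.
\end{abstract}

\section{Introduction}

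Hiring is an awkward business. Each offer costs money to prepare, candidates turn up in an order nobody chose, and an accepted offer cannot be withdrawn. Chugg and Maehara~\cite{CM} introduced \emph{Stochastic Probing with Prices (SPP)} to model decisions of this kind. Their main theorem turns contention resolution schemes (CRSs) for the constraints into a good probing strategy. Much of its proof goes into coping with the prices and with elements that lower the objective. In this paper we show that neither needs special machinery.

\subsection{Problem Formulation}

An instance has a ground set $\N=\{1,\dots,n\}$, two downward-closed families $\Iin,\Iout\subseteq 2^\N$, and a submodular function $f:2^\N\to\mathbb{R}_{\ge0}$. A hidden set $\act$ of \emph{active} elements contains each $i$ independently with probability $p_i$. Probing $i$ costs $\Delta_i\ge0$, reveals whether $i\in\act$, and if so puts $i$ in the solution for good. When $P$ has been probed, the solution is $S=P\cap\act$, and a further probe $i$ is allowed only if $P\cup\{i\}\in\Iout$ and $S\cup\{i\}\in\Iin$. The payoff is $f(S)-\cost(P)$, where $\cost(P)=\sum_{i\in P}\Delta_i$. We identify a strategy with the set it probes and write $\E[\alg]$ for the expected payoff of $\alg$.

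In \emph{adversarial} SPP, the elements arrive one at a time and each is probed on arrival or never. We allow the \emph{almighty} adversary of~\cite{FSZ}, who chooses the order knowing $\act$ and all of our random bits. As in~\cite{FSZ}, the benchmark $\opt$ is an optimal adaptive strategy that picks its own order.

\subsection{Stochastic Probing}

The model without prices is due to Gupta and Nagarajan~\cite{GN}, who approached it through the CRSs of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}. Feldman, Svensson and Zenklusen~\cite{FSZ} introduced online CRSs and used them to handle monotone objectives in adversarial order.

Non-monotone objectives have required extra steps. In~\cite{CVZ} the rounded set is \emph{pruned}, meaning that elements with negative marginal value are discarded. In~\cite[Theorem 1.10]{FSZ} it is subsampled, which loses a factor of $4$ against the almighty adversary. Du~\cite{Du} recently avoided this loss for non-negative sums of directed-hypergraph cuts, unary terms and coverage terms. Chugg and Maehara prune online. A pruned element is never probed, so they simulate its probe and keep track of both a real and a fictitious solution \cite[Section 2.3 and Lemmas 4--7]{CM}.

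\subsection{Submodular Functions with Linear Costs}

To handle prices, \cite{CM} follows Sviridenko, Vondr\'ak and Ward~\cite{SVW}. It guesses the cost of the optimum and runs measured continuous greedy~\cite{FNS} for each guess, with the strengthened analysis of Adamczyk~\cite{Ada}. Feldman~\cite{Fel} removed the guessing from~\cite{SVW} by distorting the objective over time, and Lu, Yang and Gao~\cite{LYG} extended this to non-monotone functions. Without prices, Lu, Jadav, Pedramfar, Singh and Aggarwal~\cite{LJPSA} showed that the substitution $x\mapsto 1-e^{-x}$ lets online linear optimization take the place of measured continuous greedy. We use their idea. These advances concern the fractional problem and leave the rounding as it was.

\subsection{Our Results}

\begin{definition}[\cite{CM}]
$\alg$ is an \emph{$(\alpha,\beta)$-approximation} if
$\E[\alg]\ge\alpha\E[f(\opt\cap\act)]-\beta\E[\cost(\opt)]$.
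\end{definition}

Let $\PP(\I)$ be the convex hull of the indicator vectors of $\I$, let $\circ$ be the coordinatewise product, and put
\[\PP=\{x\in\PP(\Iout): p\circ x\in\PP(\Iin)\}.\]
The definitions of the schemes are recalled in Section~\ref{sec:crs}.

\begin{theorem}\label{thm:main}
Let $b\in(0,1]$. Suppose that $\PP(\Iin)$ has a $(b,\cin)$ online CRS, and that $\PP(\Iout)$ has a $(b,\cout)$ CRS which is online or monotone offline. Put $\gamma=\cin\cout$. Put $\alpha(b)=1-e^{-b}$ if $f$ is monotone, and $\alpha(b)=be^{-b}$ otherwise.
\begin{enumerate}
\item[(i)] Adversarial SPP has a $(\gamma\alpha(b),b)$-approximation.
\item[(ii)] Given efficient schemes, a value oracle for $f$ and a linear optimization oracle for $\PP$, the same guarantee can be achieved up to an additive $\epsilon M$ in time polynomial in $n$ and $1/\epsilon$. Here $M=\max_i\max\{f(\emptyset),f(\{i\}),\Delta_i\}$.
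\end{enumerate}
\end{theorem}

These are the constants of \cite[Theorem 2]{CM}. There $\gamma$ is written as $\max\{\cin\cout,\cin+\cout-1\}$, which equals $\cin\cout$ because $(1-\cin)(1-\cout)\ge0$. The non-negativity of $f$ and of the prices, the monotonicity of offline schemes, the oracles and the additive error are absent from the wording of that theorem, but all of them enter its proof \cite[Section 4, Theorem 3, Lemma 4 and Appendix]{CM}. We make no claim about offline schemes that are not monotone.

There is one substantive difference: \cite{CM} also lets the \emph{inner} scheme be offline. Its procedure runs that scheme on a sample from a point $u\in b\PP$, although only $p\circ u$, and not $u$, is known to lie in $b\PP(\Iin)$. This step is valid when $\PP\subseteq\PP(\Iin)$, and then our proof applies as well (Section~\ref{sec:offline}). In general the claim fails.

\begin{theorem}\label{thm:counter}
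For each integer $k\ge2$ there is an instance with modular $f$, zero prices and no outer constraint, in which $\PP(\Iin)$ has a monotone $(b,1-b)$ offline CRS for every $b$ and $\E[\opt]\ge1-1/e$, but every strategy earns at most $2/k$ under a certain fixed arrival order.
\end{theorem}

\subsection{Proof Techniques}

The usual analysis of a CRS~\cite{CVZ} writes $f$ as a sum of marginal values and applies a correlation inequality to each term. This requires the terms to be non-negative. Pruning makes them so by changing the algorithm, and online it ties the analysis to the arrival order.

We change the decomposition instead. Lemma~\ref{lem:shares} writes $f(X)$ as a sum of shares that decrease in $X$, as marginal values do, but are never negative. Pruning, simulated probes and the fictitious solution then disappear, and the rounding is analysed by one application of Harris's inequality. The same lemma supplies the only fact about non-monotone functions that the fractional step needs.

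For part (i), the fractional step involves no optimization. If $\opt$ probes $i$ with probability $y_i$, we sample $i$ with probability $(1-e^{-bp_iy_i})/p_i$. This is at most $by_i$, which takes care of the prices. Apart from Harris's inequality, the proof of (i) uses no outside result. Part (ii) adds the standard analysis of gradient ascent, and needs neither guessing, time discretization nor concentration bounds.

\section{Preliminaries}

Write $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$, and $X+i=X\cup\{i\}$. For $z\in[0,1]^n$, the random set $R(z)$ contains each $i$ independently with probability $z_i$. The word \emph{decreasing} is meant in the weak sense. We use \emph{Harris's inequality}~\cite{Har} in this form: if $\varphi_1,\dots,\varphi_m$ are non-negative decreasing functions of finitely many independent bits, then $\E[\prod_j\varphi_j]\ge\prod_j\E[\varphi_j]$.

\subsection{Submodular Functions}

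Submodularity means that $f(T)+f(U)\ge f(T\cap U)+f(T\cup U)$ for all $T,U$. With $f_X(i)=f(X+i)-f(X)$, it implies $\sum_{i\in O}f_X(i)\ge f(O\cup X)-f(X)$ for all $O,X$. The function $F(z)=\E[f(R(z))]$ is multilinear, and so $(1-z_i)\,\partial_iF(z)=\E[f_{R(z)}(i)]$.

\subsection{Contention Resolution Schemes}\label{sec:crs}

\begin{definition}[Offline CRS~\cite{CVZ}]
A $(b,c)$ \emph{offline CRS} gives, for each $z\in b\PP(\I)$, a random map $\pi$ with $\pi(X)\subseteq X$ and $\pi(X)\in\I$ for all $X$, such that $\Prob[i\in\pi(R(z))\mid i\in R(z)]\ge c$ whenever $z_i>0$. It is \emph{monotone} if $\Prob_\pi[i\in\pi(X)]$ is decreasing on the sets $X$ that contain $i$.
\end{definition}

\begin{definition}[Online CRS~\cite{FSZ}]
Call $i$ \emph{$\F$-selectable for $X$} if $I+i\in\F$ for every $I\in\F$ with $I\subseteq X$. A $(b,c)$ \emph{online CRS} gives, for each $z\in b\PP(\I)$, a random downward-closed family $\F\subseteq\I$ containing $\emptyset$, such that each $i$ is $\F$-selectable for $R(z)$ with probability at least $c$.
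\end{definition}

A scheme is \emph{efficient} if $\pi$, or a membership test for $\F$, can be sampled and evaluated in polynomial time. We count real arithmetic and sampling at unit cost.

Selectability of $i$ is decreasing in $X$ and does not depend on whether $i\in X$. Hence, as noted in~\cite{FSZ}, an online scheme yields a monotone offline scheme with the same parameters, namely
\[\pi(X)=\{i\in X: i\text{ is $\F$-selectable for }X\}.\]
This set belongs to $\I$ because every maximal subset of $X$ in $\F$ contains it.

\subsection{The probing strategy}

\noindent\textbf{$\probe(u)$, for $u\in b\PP$.} The sample and the two schemes use independent randomness.
\begin{enumerate}
\item Draw $R=R(u)$ and take the outer scheme at $u$. If it is offline, let $Q=\pi(R)$. If it is online, greedily choose a maximal subset $Q$ of $R$ in its family. In both cases $\pi(R)\subseteq Q\subseteq R$ and $Q\in\Iout$.
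\item Draw the family $\F$ of the inner scheme at $p\circ u$.
\item When $i$ arrives, probe it if $i\in Q$ and $S+i\in\F$, where $S$ is the current solution.
\end{enumerate}

The strategy is feasible, since the probes stay inside $Q$ and the solution stays in $\F$. The solution is also at all times a subset of $R\cap\act$, which gives the following.

\begin{observation}\label{obs}
Let $X=R\cap\act$, and let $J$ consist of the elements of $X\cap\pi(R)$ that are $\F$-selectable for $X$. For every arrival order, the final solution satisfies $J\subseteq S\subseteq X$.
\end{observation}

\section{Submodular SPP}

We begin with the decomposition on which both halves of the proof rely.

\begin{lemma}\label{lem:shares}
Let $f$ be non-negative and submodular. There are numbers $w_i(X)\ge0$, for $X\subseteq\N$ and $i\in X+0$, such that $f(X)=w_0(X)+\sum_{i\in X}w_i(X)$, and $w_i(S)\ge w_i(X)$ whenever $S\subseteq X$ and $i\in S+0$. In particular,
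\begin{equation}\label{eq:sandwich}
f(S)\ge w_0(X)+\sum_{i\in J}w_i(X)\qquad\text{whenever }J\subseteq S\subseteq X.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le i\le n$ let
\[m_i(X)=\min\{f(T): X\cap[i]\subseteq T\subseteq X\}.\]
Then $0\le m_0(X)\le\dots\le m_n(X)=f(X)$. Put $w_0=m_0$ and $w_i=m_i-m_{i-1}$. These numbers are non-negative, they sum to $f(X)$, and $w_i(X)=0$ for $i\in\N\setminus X$.

Let $S\subseteq X$. Clearly $m_0(S)\ge m_0(X)$. For $i\in S$, let $T$ attain $m_i(S)$ and let $U$ attain $m_{i-1}(X)$. Then $S\cap[i-1]\subseteq T\cap U\subseteq S$ and, because $i\in T$, also $X\cap[i]\subseteq T\cup U\subseteq X$. Therefore
\[m_i(S)+m_{i-1}(X)\ge f(T\cap U)+f(T\cup U)\ge m_{i-1}(S)+m_i(X),\]
which says that $w_i(S)\ge w_i(X)$.
\end{proof}

In the language of cooperative games, $w$ is a cross-monotonic cost-sharing scheme, and we do not claim that the existence of such shares is new. When $f(\emptyset)=0$ it can also be deduced from the population monotonicity of the Dutta--Ray solution (see~\cite{Hok}) together with Fujishige's theorem on the minimum-norm base~\cite{Fuj}. Minimizing over supersets is a classical way to make a submodular function monotone, and Agrawal et al.~\cite{ADSY} used cost shares to bound correlation gaps of monotone functions. Our contribution is to use non-negative shares in place of pruning.

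The lemma contains a well-known sampling bound of Buchbinder et al.~\cite{BFNS}.

\begin{corollary}\label{cor:sample}
Let $q\in[0,1]$. If a random set $Y$ omits each element with probability at least $q$, then $\E[f(O\cup Y)]\ge qf(O)$ for every fixed set $O$.
\end{corollary}

\begin{proof}
Take the shares of the non-negative submodular function $T\mapsto f(O\cup(\N\setminus T))$, whose value at $\N$ is $f(O)$. By \eqref{eq:sandwich}, $f(O\cup Y)\ge w_0(\N)+\sum_{i\in\N\setminus Y}w_i(\N)$. Now take expectations.
\end{proof}

\subsection{Choosing a fractional solution}

Let $O=\opt\cap\act$, $V=\E[f(O)]$ and $y_i=\Prob[i\in\opt]$. The decision to probe $i$ is independent of whether $i$ is active, so $\Prob[i\in O]=p_iy_i$. Since $\opt\in\Iout$ and $O\in\Iin$ always hold, $y\in\PP$. Also $\E[\cost(\opt)]=\ip{\Delta}{y}$.

For $x\in\PP$ define $u(x)$ by
\[u_i(x)=\frac{1-e^{-bp_ix_i}}{p_i}\qquad(u_i(x)=0\text{ if }p_i=0).\]
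Then $0\le u(x)\le bx$, and so $u(x)\in b\PP$ because $\PP$ is downward-closed. Let $X_t$ contain each $i$ independently with probability $1-e^{-tp_ix_i}$, and put
\[h_i(x)=\int_0^b\Big(\gamma e^{t-b}p_i\E[f_{X_t}(i)]-\Delta_i\Big)\,dt.\]

The next lemma adapts \cite[Theorem 1]{LJPSA} to prices, a general $b$ and a correlated benchmark. Part (i) of Theorem~\ref{thm:main} uses only the case $x=y$, in which $h$ plays no role. That case is the Poisson clock argument of~\cite{CCPV} with the factor $e^{-t}$ of~\cite{FNS}; see also~\cite{CL}.

\begin{lemma}\label{lem:frac}
For every $x\in\PP$, the point $u=u(x)$ satisfies
\[\gamma F(p\circ u)-\ip{\Delta}{u}\ \ge\ \gamma\alpha(b)V-b\ip{\Delta}{y}+\ip{h(x)}{x-y}.\]
\end{lemma}

\begin{proof}
Let $G(t)=\E[f(X_t)]$ and $d_i(t)=p_i\E[f_{X_t}(i)]$. Then $G(b)=F(p\circ u)$, and $G'(t)=\ip{d(t)}{x}$ by the chain rule. Taking $X_t$ independent of $O$, we get
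\[\ip{d(t)}{y}=\E\Big[\sum_{i\in O}f_{X_t}(i)\Big]\ge\E[f(O\cup X_t)]-G(t)\ge\kappa(t)V-G(t).\]
Here $\kappa(t)=1$ if $f$ is monotone, and otherwise $\kappa(t)=e^{-t}$ by Corollary~\ref{cor:sample}. Hence
\[\frac{d}{dt}\big(e^{t-b}G(t)\big)\ge e^{t-b}\kappa(t)V+e^{t-b}\ip{d(t)}{x-y}.\]
Multiply by $\gamma$ and integrate over $[0,b]$. Since $G(0)\ge0$ and $\int_0^be^{t-b}\kappa(t)\,dt=\alpha(b)$, this gives
\[\gamma G(b)\ge\gamma\alpha(b)V+\ip{h(x)+b\Delta}{x-y}.\]
Finally, subtract $\ip{\Delta}{u}\le b\ip{\Delta}{x}$.
\end{proof}

\subsection{Analysing the policy}

\begin{lemma}\label{lem:round}
For every $u\in b\PP$ and every adversary, $\E[\probe(u)]\ge\gamma F(p\circ u)-\ip{\Delta}{u}$.
\end{lemma}

\begin{proof}
Only elements of $R$ are probed, so the expected cost is at most $\ip{\Delta}{u}$. Let $X$ and $J$ be as in Observation~\ref{obs}, and note that $X$ is distributed as $R(p\circ u)$.

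Fix $i$ with $p_iu_i>0$ and condition on $i\in X$. The bits recording which other elements lie in $R$ and in $\act$ remain independent. The three quantities
\[a=\Prob_\pi[i\in\pi(R)],\qquad s=\Prob_\F[i\text{ is $\F$-selectable for }X],\qquad w_i(X)\]
are non-negative decreasing functions of these bits. The first two have conditional means at least $\cout$ and $\cin$. Given $R$ and $\act$, the event $i\in J$ has probability $as$. So Harris's inequality gives
\[\E\big[\mathbf 1_{i\in J}\,w_i(X)\mid i\in X\big]=\E\big[a\,s\,w_i(X)\mid i\in X\big]\ge\gamma\E\big[w_i(X)\mid i\in X\big].\]
Multiply by $\Prob[i\in X]$ and sum over $i$. By Observation~\ref{obs} and \eqref{eq:sandwich},
\[\E[f(S)]\ge\E[w_0(X)]+\gamma\E\Big[\sum_{i\in X}w_i(X)\Big]\ge\gamma\E[f(X)]=\gamma F(p\circ u).\qedhere\]
\end{proof}

With $p\equiv1$, zero prices and no outer constraint, Lemma~\ref{lem:round} shows that neither the subsampling nor the factor $4$ in \cite[Theorem 1.10]{FSZ} is needed.

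\subsection{Approximation Guarantees}

\subsubsection{Proof of Theorem~\ref{thm:main}(i)}

\begin{proof}
By Lemmas~\ref{lem:frac} and~\ref{lem:round}, every $x\in\PP$ satisfies
\begin{equation}\label{eq:master}
\E[\probe(u(x))]\ge\gamma\alpha(b)\E[f(\opt\cap\act)]-b\E[\cost(\opt)]+\ip{h(x)}{x-y}.
\end{equation}
Take $x=y$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(ii)}

\begin{proof}
The case $M=0$ is trivial, so scale to $M=1$. By \eqref{eq:master} it suffices to generate, without knowing $y$, a random $x\in\PP$ with $\E\ip{h(x)}{x-y}\ge-\epsilon$. Projected gradient ascent~\cite{Zin} does this, as follows.

Given $x$, draw $t$ uniformly from $[0,b]$, draw one copy of $X_t$, and set
\[g_i=b\big(\gamma e^{t-b}p_if_{X_t}(i)-\Delta_i\big).\]
Then $\E[g]=h(x)$. A non-negative submodular function is subadditive, so $0\le f\le n$ and $\|g\|^2\le4n^3$.

Let $\eta=\epsilon/(6n^3)$, $K=\lceil6n^4/\epsilon^2\rceil$ and $x^1=0$. For $j=1,\dots,K$, draw a fresh estimate $g^j$ at $x^j$, and let $x^{j+1}\in\PP$ lie within distance $\eta^2$ of the Euclidean projection of $x^j+\eta g^j$ onto $\PP$.\footnote{Polynomially many linear optimizations suffice. After $m\ge1$ steps, the Frank--Wolfe method for minimizing $\|x-z\|^2$ over $\PP$ has a feasible point whose objective error is at most $4\operatorname{diam}(\PP)^2/(m+2)\le4n/(m+2)$ \cite[Theorem 1]{Jag}. This error bounds the squared distance to the projection of $z$, so $m=\lceil4n/\eta^4\rceil$ is enough.} Projection does not increase the distance to $y$. Since $\PP$ has diameter at most $\sqrt n$, the inexactness adds at most $2\sqrt n\,\eta^2$ to the squared distance. Thus
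\[\|x^{j+1}-y\|^2\le\|x^j-y\|^2+2\eta\ip{g^j}{x^j-y}+6n^3\eta^2.\]
Summing over $j$ and using $\|x^1-y\|^2\le n$ and $\E[g^j\mid x^j]=h(x^j)$, we obtain
\[\frac1K\sum_{j=1}^K\E\ip{h(x^j)}{x^j-y}\ge-\frac{n}{2\eta K}-3n^3\eta\ge-\epsilon.\]
So we choose $j\in[K]$ uniformly at random and run $\probe(u(x^j))$.
\end{proof}

\section{Offline Inner Schemes}\label{sec:offline}

Suppose that the inner scheme is monotone offline. If $\PP\subseteq\PP(\Iin)$, it provides a map $\pi'$ at $u$ itself, and we may probe all of $Q\cap\pi'(R)$. The proof of Lemma~\ref{lem:round} then goes through with $J=X\cap\pi(R)\cap\pi'(R)$ and $s=\Prob_{\pi'}[i\in\pi'(R)]$, and both parts of Theorem~\ref{thm:main} follow.

We now show that no constant guarantee holds in general. The example is a family of nested intervals, in the spirit of the lower bound of G\"obel et al.~\cite{GHKSV} for stochastic online interval selection.

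\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $\N$ be the nodes of the complete $k^2$-ary tree with levels $0,\dots,k-1$, and let $\Iin$ be its antichains. Each node is active with probability $1/k$. A node $v$ at level $\ell$ has weight $\omega_v=k^{-2\ell}$, which is the fraction of all leaves lying in its subtree. Let $f$ be total weight. Each level has weight $1$, and each antichain has weight at most $1$.

\emph{The scheme.} Given $z\in b\PP(\Iin)$, let $\pi(X)$ consist of the nodes $v\in X$ that have $z_v>0$ and no proper ancestor in $X$. This rule is monotone. The coordinates of $z$ sum to at most $b$ along each root-to-leaf path, so by the union bound it is a $(b,1-b)$ scheme.

\emph{The optimum.} Work from the root down, and probe each node that has no ancestor in the solution. A given leaf ends up in the subtree of a chosen node with probability $1-(1-1/k)^k$. Hence $\E[\opt]\ge1-1/e$.

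\emph{The bad order.} Present the levels from the leaves up, and let $P$ be the set probed by any strategy. Its expected payoff is $\E[f(P)]/k$. Among the probes of proper descendants of $v$, let $L_v$ count the failures before the first success, or all the failures if there is no success. Each probe succeeds with probability $1/k$ given the past, so $\E[L_v]\le k$.

If $v\in P$, then all probes of its proper descendants came earlier and must have failed. There are thus exactly $L_v$ of them, each of weight at most $\omega_v/k^2$. The nodes of $P$ with no proper ancestor in $P$ form an antichain. Therefore
\[\E[f(P)]\le1+\sum_v\frac{\omega_v}{k^2}\E[L_v]\le2,\]
and the expected payoff is at most $2/k$.
\end{proof}

For $b=1/2$ we have $\cin=1/2$ and $\cout=1$. The guarantee claimed for offline inner schemes would then be at least $\frac12(1-e^{-1/2})(1-1/e)>0.12$, whereas for $k=20$ no strategy earns more than $0.1$.

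\end{document}
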